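\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\title{Tolerance of Decentralized Quadratically\\ Approximated ADMM to Nonquadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decentralized quadratically approximated ADMM (DQM) minimizes a sum of convex costs held by the nodes of a network. It replaces each cost in decentralized ADMM (DADMM) by a second order Taylor model, so its update is exact wherever the cost is quadratic. This paper asks how far from quadratic the costs may be, and whether it matters where the nonquadratic costs are located. We define an explicit index $\Theta$ from the graph, the penalty, the local strong convexity constants, and the variations of the local Hessians. If $\Theta<1$, DQM converges from every initial point, with a linear rate coefficient of the order known for DADMM. If $\Theta\ge1000$, there are smooth costs with the same parameters, in dimension four, on which DQM diverges from an open set of initial points. The tolerance of DQM is thus determined up to an absolute factor on every connected graph and for every placement of the costs. In particular, on a large network with few nonquadratic nodes, any penalty above twice the sum of the Hessian variations suffices.
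\end{abstract}

\section{Introduction}

In decentralized optimization, $n$ nodes of a connected network each hold a convex cost $f_i:\R^p\to\R$ and exchange messages along edges in order to find
\begin{equation}\label{eq:problem}
\tilde x^*=\argmin_{\tilde x}\ \sum_{i=1}^n f_i(\tilde x).
\end{equation}
Estimation in sensor networks and learning from distributed data are standard examples \cite{schizas,boyd}.

DADMM solves \eqref{eq:problem} at a linear rate for every penalty $c>0$ when the costs are smooth and strongly convex \cite{shi}. The price is a local minimization at each iteration. Its linearized version DLM avoids this minimization with a first order model \cite{dlm}. The DQM method of Mokhtari, Shi, Ling, and Ribeiro uses a second order model and recovers the rate of DADMM asymptotically \cite{dqm,dqmj}. Its global guarantee, however, restricts the penalty. If the local Hessians have eigenvalues in $[m,M]$, the condition that can be checked before running the method is
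\begin{equation}\label{eq:old}
c>4M^2/(m\gamma_u^2),
\end{equation}
where $\gamma_u$ is a graph constant that vanishes on bipartite networks \cite[Theorem 1]{dqmj}. The same proof allows $2M$ to be replaced by the largest variation of a local Hessian. Even then, one nonquadratic node is charged as much as a network full of them.

Later second order primal-dual methods obtain global convergence by adding a proximal term sized from curvature bounds \cite{esom,sopro,nt,druid}. General results on inexact proximal steps require relative errors that are summable in time \cite{rock}, or add a correction step \cite{ss} or an auxiliary sequence \cite{dripalm}. A planar rotation example in \cite{ss} shows that constant relative errors without correction can cause divergence. We know of no analysis in which the location of the nonquadratic costs enters, and of no matching necessary condition for DQM on a given graph.

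In this paper we give a criterion that is sufficient and, up to an absolute factor, necessary. It applies to every connected graph, and it needs only one local cost to be strongly convex. Suppose, for example, that all costs are $m$-strongly convex, that $q$ of them have Hessians varying by at most $\zeta$, and that the others are quadratic. Then DQM converges whenever
\begin{equation}\label{eq:few}
c>\max\big\{2q\zeta,\ 4(q/n)^2\zeta^2/m\big\}.
\end{equation}
The ratio $\zeta^2/m$ that governs the earlier analysis is discounted by the squared fraction of nonquadratic nodes. Neither term of \eqref{eq:few} can be removed.

We first recall DQM and write it as a perturbation of DADMM (Section \ref{sec:dqm}). We then define the index (Section \ref{sec:index}), state the convergence and divergence theorems (Section \ref{sec:analysis}), and work out their consequences for particular networks (Section \ref{sec:networks}). All proofs are in the appendices.

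\section{DQM: Decentralized Quadratically Approximated ADMM}\label{sec:dqm}

The network is a connected undirected graph with $n\ge2$ nodes and degree matrix $D=\diag(d_i)$. Its oriented and unoriented Laplacians are defined by
\[
v^TL_ov=\sum_{i\sim j}(v_i-v_j)^2,\qquad v^TL_uv=\sum_{i\sim j}(v_i+v_j)^2,
\]
where each edge is counted once. Thus $L_o+L_u=2D$. As in \cite{dqm}, $\gamma_u^2$ and $\Gamma_u^2$ are the extreme eigenvalues of $2L_u$, and $\gamma_o^2$ is the smallest positive eigenvalue of $2L_o$. Taking absolute values of the entries of $v$ shows that $\Gamma_u\ge\gamma_o$. An $n\times n$ matrix acts on a stacked vector $x=[x_1;\dots;x_n]$ through its Kronecker product with the identity. We write $\|x\|_A^2=x^TAx$ and $f(x)=\sum_if_i(x_i)$.

With $H_k=\nabla^2f(x_k)$, the DQM iteration is \cite[Proposition 1]{dqm}
\begin{equation}\label{eq:dqm}
\begin{aligned}
x_{k+1}&=(2cD+H_k)^{-1}\big[(cL_u+H_k)x_k-\nabla f(x_k)-\phi_k\big],\\
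\phi_{k+1}&=\phi_k+cL_ox_{k+1}.
\end{aligned}
\end{equation}
An initial point $(x_0,\phi_0)$ is \emph{admissible} if $\sum_i\phi_{i,0}=0$, that is, if $\phi_0$ lies in the range of $L_o$. Following \cite{dqmj}, introduce the Taylor remainder
$e_k=\nabla f(x_{k-1})+H_{k-1}(x_k-x_{k-1})-\nabla f(x_k)$. Then \eqref{eq:dqm} becomes
\begin{equation}\label{eq:pert}
\nabla f(x_k)+e_k+cL_u(x_k-x_{k-1})+\phi_k=0,\qquad \phi_k=\phi_{k-1}+cL_ox_k .
\end{equation}
Setting $e_k=0$ in \eqref{eq:pert} gives DADMM. Both methods have the fixed point $x^*=[\tilde x^*;\dots;\tilde x^*]$, $\phi^*=-\nabla f(x^*)$.

\section{The Nonquadraticity Index}\label{sec:index}

We describe each local cost by two numbers.

\begin{assumption}\label{as:m}
Each $f_i$ is twice continuously differentiable and $\nabla^2f_i\succeq m_iI$, where $m_i\ge0$ and $\sum_im_i>0$.
\end{assumption}

\begin{assumption}\label{as:z}
There are constants $\zeta_i\ge0$ such that $\|\nabla^2f_i(y)-\nabla^2f_i(y')\|\le\zeta_i$ for all $y,y'\in\R^p$.
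\end{assumption}

One can take $\zeta_i=0$ exactly when $f_i$ is quadratic. The costs in \cite{dqm} satisfy both assumptions with $m_i=m$ and $\zeta_i=M-m$. Adding a convex quadratic to $f_i$, such as a least squares term, preserves both assumptions however large that quadratic is. Integrating the Hessian along a step gives
\begin{equation}\label{eq:rel}
\|e_{i,k}\|\le\zeta_i\|x_{i,k}-x_{i,k-1}\|\qquad\text{for all }i\text{ and }k\ge1 .
\end{equation}

Let $S=\diag(m_i)$ and $Z=\diag(\zeta_i)$. Define the positive definite matrices $B(t)$ and the \emph{nonquadraticity index} $\Theta$ by
\begin{equation}\label{eq:index}
B(t):=2S+cL_o+t^2cL_u,\qquad
\Theta:=\max_{0\le t\le2}\ \max_{v\in\R^n\setminus\{0\}}\ \frac{2t\,v^TZv}{v^TB(t)v}.
\end{equation}
Computing $\Theta$ takes a one-parameter family of $n\times n$ eigenvalue problems. The index is nonincreasing in $c$ and scales linearly with $Z$.

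To interpret \eqref{eq:index}, picture an error $x_k-x^*$ that oscillates with spatial profile $v$ and has steps of relative size $t$. DADMM dissipates $\frac12v^TB(t)v$ units of energy per iteration, while by \eqref{eq:rel} the remainder supplies at most $t\,v^TZv$. The index is the largest ratio of supply to dissipation. This picture alone proves nothing. Trajectories mix many frequencies, and the network need not be able to oscillate with the maximizing profile. The next section shows that the index nevertheless decides convergence.

\section{Convergence Analysis}\label{sec:analysis}

Assumption \ref{as:z} makes the Hessians bounded. Let $M$ be a common upper bound for their norms and for the $\zeta_i$, and let $\nu>0$ be the smallest eigenvalue of $B(0)$. The constant $M$ enters the rate below, but not the condition for convergence.

\begin{theorem}\label{th:conv}
Let Assumptions \ref{as:m} and \ref{as:z} hold with $\Theta<1$. For every admissible initial point there is a constant $C$ such that the DQM iterates satisfy
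\begin{equation}\label{eq:rate}
\|x_k-x^*\|^2\le\frac{C}{(1+\delta)^k},\qquad
\delta:=\frac{1-\Theta}{4T},\qquad
T:=\frac{c\Gamma_u^2}{2\nu}+\frac{3M}{c\gamma_o^2}+\frac{3\Gamma_u^2}{\gamma_o^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:conv}.\end{IEEEproof}

Suppose that $m_i=m$ and $\zeta_i\le\zeta$. Dropping $L_o$ from $B(t)$ and bounding $L_u$ by its smallest eigenvalue gives $\Theta\le\zeta/(mc\gamma_u^2)^{1/2}$, so \eqref{eq:old} implies $\Theta<1$. In the same case $\nu=2m$, and the DADMM coefficient of \cite{shi} is
\[
\delta_{\rm ADMM}=\min\Big\{\frac{(\mu-1)\gamma_o^2}{\mu\Gamma_u^2},\ \frac{m}{c\Gamma_u^2/4+\mu M^2/(c\gamma_o^2)}\Big\},\qquad\mu>1 .
\]
Hence $T\le6/\delta_{\rm ADMM}$ and $\delta\ge(1-\Theta)\delta_{\rm ADMM}/24$. The proof uses nothing about $e_k$ except \eqref{eq:rel}. It therefore covers any inexact local solver whose residual obeys that bound.

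Unlike \cite{dqm,dqmj}, we do not show that the energy decreases at each step. We apply the energy identity to the difference between the trajectory and each of its time shifts, and add the results with weights that amount to half a derivative in time. In control terms this is a Zames--Falb multiplier \cite{zf} with exponential weighting \cite{blr}. Control methods were applied to exact ADMM in \cite{nishihara}. What matters here is the choice of multiplier, which turns \eqref{eq:rel} into the quotient \eqref{eq:index}.

\begin{definition}
Fix the graph, the penalty $c$, and the numbers $m_i,\zeta_i$. We say that \emph{DQM can diverge} if the following holds for every $p\ge4$ and $L>0$. There are $C^\infty$ costs on $\R^p$ with $L$-Lipschitz Hessians that satisfy Assumptions \ref{as:m} and \ref{as:z}, and a point $x_0$, such that $\|x_k\|$ grows geometrically from every admissible initial point in a neighborhood of $(x_0,0)$.
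\end{definition}

\begin{theorem}\label{th:div}
If $\Theta\ge1000$, then DQM can diverge.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:div}.\end{IEEEproof}

Thus, for every graph, penalty, and profile $(m_i,\zeta_i)$, the largest factor by which all $\zeta_i$ can be multiplied without losing guaranteed convergence lies between $1/\Theta$ and $1000/\Theta$. A small Lipschitz constant for the Hessians does not help. DADMM converges on all the counterexamples.

The construction uses stiff quadratic terms to hold each node near its own subspace. The angles between these subspaces are tuned so that the network resonates with a nearly maximizing profile, and the varying Hessians feed the resonance. This extends to arbitrary graphs the slow spiral of the Douglas--Rachford method between two nearly parallel lines \cite{bauschke}. Rotating orbits also underlie the counterexamples in \cite{ss,gtd}.

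Three limits of Theorem \ref{th:div} should be noted. The constant $1000$ is not optimized. Dimensions $p\le3$ are not covered. Finally, the bound $M$ is finite in the examples but is not prescribed, so we make no claim of necessity for the smaller class in which $M$ is also fixed.

\section{Network Examples}\label{sec:networks}

The three corollaries below are proved in Appendix \ref{app:cor}. When all nodes are alike, the gap between the two theorems narrows considerably.

\begin{corollary}\label{co:unif}
Let $m_i=m$ and $\zeta_i=\zeta$ for all $i$. On every connected graph, DQM converges linearly if
\[
c\,d_{\min}>\max\{\zeta^2/(4m),\ 2\zeta-m\}.
\]
Conversely, let $\eta\in(0,1)$ and let $\zeta/m$ exceed a constant that depends only on $\eta$. On every connected $d$-regular graph, DQM can diverge if $cd\le(1-\eta)\zeta^2/(32m)$.
\end{corollary}

So a penalty quadratic in the Hessian variation is necessary, while the dependence on $\gamma_u$ in \eqref{eq:old} is not. For unequal nodes, let $\bar\zeta,\bar m,\bar d$ denote averages over the network. Let $\partial\mathcal A$ be the set of edges leaving a set $\mathcal A$ of nodes, and put
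\[
h:=\max_{0<|\mathcal A|\le n/2}\ \frac{\sum_{i\in\mathcal A}\zeta_i}{|\partial\mathcal A|}.
\]

\begin{corollary}\label{co:cut}
On every connected graph,
\begin{equation}\label{eq:sum}
\Theta\le\frac1c\sum_{i=1}^n\zeta_i+\frac{\bar\zeta}{(c\,\bar m\,\bar d\,)^{1/2}} .
\end{equation}
If $m_i=m$ for all $i$, then also
\begin{equation}\label{eq:cheeger}
\Theta\le\frac hc+\frac{2\bar\zeta}{(c\,m\,d_{\min})^{1/2}} .
\end{equation}
\end{corollary}

Inequality \eqref{eq:sum} gives \eqref{eq:few}. Strong convexity has to absorb only the \emph{average} Hessian variation. By \eqref{eq:cheeger}, a cluster of nonquadratic nodes is otherwise harmless if enough edges leave it. The second term of \eqref{eq:sum} is sharp within a factor of two whenever $\bar m\le4c\bar d$, as is seen by taking $v$ constant and $t^2=\bar m/(c\bar d)$ in \eqref{eq:index}. In particular, for any graph and any $c$, one node with an arbitrarily small $\zeta_i>0$ can make DQM diverge once $\bar m$ is small enough.

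On lattices the critical penalty can be written down in all regimes.

\begin{corollary}\label{co:torus}
Let the network be the torus $(\mathbb Z/N\mathbb Z)^r$ with $N\ge3$, and let $m_i=m$. Let $\zeta_i=\zeta$ on a cube of $\ell^r$ nodes, $1\le\ell\le N$, and $\zeta_i=0$ elsewhere. Define
\[
c^*:=\min\Big\{\frac{\zeta^2}{m},\ \ \ell\zeta+\Big(\frac\ell N\Big)^{2r}\frac{\zeta^2}{m}\Big\}.
\]
There are constants $a,b>0$, depending only on $r$, such that for $\zeta\ge bm$ DQM converges linearly if $c\ge bc^*$ and can diverge if $c\le ac^*$.
\end{corollary}

On a large lattice, the required penalty therefore grows with the side length of the nonquadratic region until it saturates at $\zeta^2/m$. For $r=1$ we have $\ell\zeta=\sum_i\zeta_i$, so the first terms of \eqref{eq:few} and \eqref{eq:sum} are also of the right order.

\appendices

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

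The first lemma is the energy argument of \cite{shi}, written for two trajectories. The symbol $L_o^\dagger$ denotes the pseudoinverse.

\begin{lemma}\label{le:energy}
Take two solutions of \eqref{eq:pert}, with arbitrary errors and with dual iterates in the range of $L_o$. Let $a_k,b_k,g_k,r_k$ be the differences of their values of $x_k,\phi_k,\nabla f(x_k),e_k$. Set
\[
V_k=\tfrac c2\|a_k\|_{L_u}^2+\tfrac1{2c}\|b_k\|^2_{L_o^\dagger},\qquad
P_k=g_k^Ta_k+\tfrac c2\|a_k\|_{L_o}^2+\tfrac c2\|a_k-a_{k-1}\|_{L_u}^2 .
\]
Then $P_k\ge\frac\nu2\|a_k\|^2$, and
\begin{equation}\label{eq:energy}
V_{k-1}-V_k=P_k+r_k^Ta_k,\qquad V_k\le T\big(P_k+\|r_k\|^2/M\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $g_k+r_k+cL_u(a_k-a_{k-1})+b_k=0$ and $b_k^Ta_k=\frac1cb_k^TL_o^\dagger(b_k-b_{k-1})$. Multiply the first equation by $a_k^T$ and apply $2y^TA(y-y')=\|y\|_A^2-\|y'\|_A^2+\|y-y'\|_A^2$ twice. This gives the identity.

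Convexity and smoothness give $g_k^Ta_k\ge\|a_k\|_S^2$ and $\|g_k\|^2\le Mg_k^Ta_k$. Hence $P_k\ge\frac\nu2\|a_k\|^2$, and the first term of $V_k$ is at most $c\Gamma_u^2P_k/(2\nu)$. The second term is at most $\|b_k\|^2/(c\gamma_o^2)$, and
\[
\|b_k\|^2\le3\big(\|g_k\|^2+\|cL_u(a_k-a_{k-1})\|^2+\|r_k\|^2\big)\le3(M+c\Gamma_u^2)P_k+3\|r_k\|^2 .
\]
Since $3/(c\gamma_o^2)\le T/M$, the inequality follows.
\end{IEEEproof}

\begin{lemma}\label{le:mult}
For $0<\rho<1$ there are $\lambda_j\ge0$ such that $\sum_{j\ge1}\lambda_j|1-\xi^j|^2=|1-\xi^{-1}|$ whenever $|\xi|=\rho$.
\end{lemma}
\begin{IEEEproof}
Write $\xi=\rho z$ and $u(z)=\rho(z+z^{-1})/(1+\rho^2)$. For $|z|=1$ we have $|1-\rho z|=\sqrt{1+\rho^2}\sqrt{1-u(z)}$. The binomial series $\sqrt{1-u}=1-\sum_{l\ge1}\alpha_lu^l$ has $\alpha_l>0$ and $\sum_l\alpha_l=1$. Expanding the powers of $u(z)$ gives
\[
|1-\rho z|=\kappa_0-\sum_{j\ge1}\kappa_j(z^j+z^{-j}),\qquad\kappa_j\ge0 .
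\]
The same expansion converges absolutely at $z=\rho$, where $u=1$ and its sum is zero. So $\kappa_0=\sum_j\kappa_j(\rho^j+\rho^{-j})$. For $|z|=1$ we have $\rho^j+\rho^{-j}-z^j-z^{-j}=\rho^{-j}|1-\xi^j|^2$. Thus $\lambda_j=\kappa_j\rho^{-j-1}$ works.
\end{IEEEproof}

\emph{Step 1: truncation.} Let $\rho=(1+\delta)^{-1/2}$ and fix $k_0\ge1$. We build a solution of \eqref{eq:pert} on all of $\mathbb Z$ that agrees with DQM for $0\le k\le k_0$.

For $k\le-2$ take $(x_k,\phi_k,e_k)=(x^*,\phi^*,0)$. Choose $x_{-1}$ with $cL_o(x_{-1}+x_0)=\phi_0-\phi^*$, which is possible by admissibility. Put $\phi_{-1}=\phi^*+cL_ox_{-1}$, and let \eqref{eq:pert} define $e_{-1}$ and $e_0$. For $k>k_0$ take exact DADMM steps, so that $e_k=0$.

Compare this solution with the fixed point. Lemma \ref{le:energy} gives $(1+1/T)V_k\le V_{k-1}$ and $\frac\nu2\|x_k-x^*\|^2\le V_{k-1}$ for $k>k_0$. As $\delta<1/T$, all sums with weights $\rho^{-2k}$ below are finite.

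\emph{Step 2: time shifts.} Fix $j\ge1$ and apply Lemma \ref{le:energy} to this solution and its shift, so that $a_k=x_{k+j}-x_k$ and $r_k=e_{k+j}-e_k$. Since $\sum_k\rho^{-2k}(V_{k-1}-V_k)=\delta\sum_k\rho^{-2k}V_k$, we get from \eqref{eq:energy}
\begin{equation}\label{eq:shift}
(1-\delta T)\sum_k\rho^{-2k}P_k\le\sum_k\rho^{-2k}\Big(-r_k^Ta_k+\frac{\delta T}M\|r_k\|^2\Big).
\end{equation}
On the circle $|\xi|=\rho$ let $\hat x=\sum_k\xi^{-k}(x_k-x^*)$, $\hat e=\sum_k\xi^{-k}e_k$, and $t=|1-\xi^{-1}|$. Then $\rho^{-1}-1\le t\le2/\rho$. Let $\int$ denote the mean over this circle, and let a superscript $H$ denote the conjugate transpose. The transforms of $a_k$ and $r_k$ are $(\xi^j-1)\hat x$ and $(\xi^j-1)\hat e$. By $g_k^Ta_k\ge\|a_k\|_S^2$ and Parseval's identity, \eqref{eq:shift} implies
\[
\frac{1-\delta T}2\int|1-\xi^j|^2\,\hat x^HB(t)\hat x\le\int|1-\xi^j|^2\Big(|\hat e^H\hat x|+\frac{\delta T}M\|\hat e\|^2\Big).
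\]
Multiply by $\lambda_j$ and sum over $j$. With $G^2:=\frac12\int t\,\hat x^HB(t)\hat x<\infty$, Lemma \ref{le:mult} yields
\begin{equation}\label{eq:half}
(1-\delta T)G^2\le\int t\,|\hat e^H\hat x|+\frac{2\delta T}{\rho M}\int\|\hat e\|^2 .
\end{equation}

\emph{Step 3: absorbing the remainder.} By \eqref{eq:index}, $2tZ\preceq\Theta B(t)$ for $t\le2$. For $2<t\le2/\rho$ we have $2tZ\preceq4Z/\rho\preceq(\Theta/\rho)B(2)\preceq(\Theta/\rho)B(t)$. Hence
\[
\sum_i\zeta_i\int t^2\|\hat x_i\|^2\le(\Theta/\rho)G^2 .
\]
Write $e=e'+e''$, where $e''$ consists of the two terms $e_{-1},e_0$. By \eqref{eq:rel} and Parseval's identity, $\int\|\hat e_i'\|^2\le\zeta_i^2\int t^2\|\hat x_i\|^2$ at each node. The Cauchy--Schwarz inequality, applied node by node, and the bound $\zeta_i\le M$ now give
\[
\int t\,|(\hat e')^H\hat x|\le(\Theta/\rho)G^2,\qquad\int\|\hat e'\|^2\le M(\Theta/\rho)G^2 .
\]
The sequences $e'$ and $e''$ have disjoint supports, and $e''$ does not depend on $k_0$. Moreover
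\begin{equation}\label{eq:G}
G^2\ge\tfrac\nu2(\rho^{-1}-1)\sum_k\rho^{-2k}\|x_k-x^*\|^2 .
\end{equation}
So \eqref{eq:half} gives, with $C_1$ independent of $k_0$,
\[
\big(1-\delta T-\Theta/\rho-2\delta T\Theta/\rho^2\big)G^2\le C_1(G+1).
\]
Since $T\ge3$, we have $\rho^{-2}\le13/12$ and $\Theta/\rho\le\Theta+\delta/2\le\Theta+\delta T/6$. The factor on the left is therefore at least $1-\Theta-\frac{10}3\delta T=(1-\Theta)/6>0$. Thus $G$ is bounded independently of $k_0$. The term $k=k_0$ of \eqref{eq:G} proves \eqref{eq:rate}.\hfill\IEEEQED

\section{Proof of Theorem \ref{th:div}}\label{app:div}

For $0\le\beta\le\frac12$ and $0<t\le2$ define
\[
U:=cL_u+(\tfrac12-\beta)Z,\qquad Q:=cL_o-t^2U .
\]
Lemma \ref{le:realize} turns a resonant planar vector field on the graph into a divergent instance. Lemma \ref{le:tune} produces such a field from a scalar profile. We then extract the profile from \eqref{eq:index}.

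\begin{lemma}\label{le:realize}
Let $Y=[Y_1;\dots;Y_n]$ with $Y_i\in\R^2$. Suppose that either $t=2$ or $Y_i^T(QY)_i=0$ for all $i$. If
\begin{equation}\label{eq:pump}
\tfrac t2\,Y^TZY>Y^T\big(S+\beta Z+\tfrac c2L_o+\tfrac{t^2}2U\big)Y,
\end{equation}
then DQM can diverge.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a growing mode.} Let $\Pi_i$ be the orthogonal projector of $\R^2$ onto $Y_i^\perp$. Put $A_i=(m_i+\varepsilon)I+\varepsilon^{-1}\Pi_i$ with $\varepsilon>0$, and $A=\diag(A_i)$. For complex $z\ne0,1$ let $s=1-z^{-1}$ and
\[
F=A+\beta Z+sU+s^{-1}cL_o,\qquad K=\tfrac{|s|}2Z^{1/2}F^{-1}Z^{1/2}.
\]
Choose first $z=e^{\ii\theta}$ with $|s|=t$. Then $F=R+\ii J$, where
\[
R=A+\beta Z+\tfrac c2L_o+\tfrac{t^2}2U\succeq A\succ0,\qquad J=-t^{-2}\sin\theta\;Q .
\]
So $F$ is invertible, and the real part of $F^{-1}$ is $(R+JR^{-1}J)^{-1}$. Under either hypothesis $(JY)_i\perp Y_i$, whence $(JY)^TR^{-1}JY\le\varepsilon\|JY\|^2$. Also $Y^TAY=\|Y\|_S^2+\varepsilon\|Y\|^2$. Test $K$ on $Z^{1/2}Y$ and use the Cauchy--Schwarz inequality. For small $\varepsilon$, \eqref{eq:pump} gives
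\[
\|K\|\ge\frac t2\,\frac{(ZY)^T(R+JR^{-1}J)^{-1}ZY}{Y^TZY}\ge\frac t2\,\frac{Y^TZY}{Y^T(R+JR^{-1}J)Y}>1 .
\]
Fix such an $\varepsilon$. By continuity we may move $z$ and $\beta$ slightly so that $|z|>1$, $0<\beta\le\frac12$, and still $\sigma:=\|K\|>1$.

The matrix $K$ is complex symmetric. By Takagi's factorization \cite[Sec.~4.4]{hj}, $K=W\Sigma W^T$ with $W$ unitary and $\Sigma$ the diagonal matrix of singular values. Hence $Ka=\sigma\bar a$ for some $a\ne0$. (That symmetry makes a norm bound attainable by diagonal perturbations is known in robust control \cite{yk}.) Put $X=F^{-1}Z^{1/2}a$ and $r=-Z^{1/2}a$. Then $\frac{|s|}2Z^{1/2}X=\sigma\bar a$, and so
\begin{equation}\label{eq:mode}
X\ne0,\qquad FX+r=0,\qquad\|r_i\|=\frac{\zeta_i}{2\sigma}\|sX_i\|\quad\text{for all }i .
\end{equation}

\emph{Step 2: an orbit.} Identify $\C^2$ with $\R^4$, on which $A_i$ acts as a real symmetric matrix. For $k\ge0$ set
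\[
x_k=z^kX,\qquad\phi_k=z^ks^{-1}cL_oX .
\]
Then $x_{k+1}-x_k=z^{k+1}sX$, the dual update holds, and $\phi_0$ is admissible. By \eqref{eq:mode} there is a symmetric $4\times4$ matrix $N_{i,k}$ of norm at most $\zeta_i/(2\sigma)$ that maps $z^{k+1}sX_i$ to $z^{k+1}r_i$, namely a scaled reflection. Put $\bar A_i=A_i+\beta\zeta_iI$ and $G_{i,k}=(\frac12-\beta)\zeta_iI+N_{i,k}$. Suppose that
\begin{equation}\label{eq:jets}
\nabla f_i(x_{i,k})=\bar A_ix_{i,k},\qquad\nabla^2f_i(x_{i,k})=\bar A_i+G_{i,k}.
\end{equation}
Then
\[
\nabla f(x_k)+(H_k+cL_u)(x_{k+1}-x_k)+\phi_{k+1}=z^{k+1}(FX+r)=0,
\]
so $(x_k,\phi_k)$ is a DQM trajectory. If $\zeta_i=0$ or $X_i=0$, the matrix $G_{i,k}$ contributes nothing to this equation, and we simply take $f_i(y)=\frac12y^T\bar A_iy$.

\emph{Step 3: the remaining costs.} Let $\eta=\min\{\beta,\frac12(1-\sigma^{-1})\}>0$. Both $\bar A_i$ and $\bar A_i+G_{i,k}$ lie between $A_i+\eta\zeta_iI$ and $A_i+(1-\eta)\zeta_iI$, and $\|G_{i,k}\|\le\zeta_i$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\frac12,\infty)$, and satisfies $u|\chi'(u)|+u^2|\chi''(u)|\le\eta/3$. A slowly varying function of $\log u$ has these properties. For symmetric $G$, direct differentiation shows that the Hessian of $\frac12\chi(\|y\|)y^TGy$ is within $\eta\|G\|$ of $\chi(\|y\|)G$.

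Choose $\varrho>0$ with $1+\varrho<|z|(1-\varrho)$. The balls with centers $x_{i,k}$ and radii $\varrho\|x_{i,k}\|$, $k\ge0$, are disjoint and locally finite. Define
\[
f_i(y)=\tfrac12y^T\bar A_iy+\tfrac12\sum_{k\ge0}\chi\Big(\frac{\|y-x_{i,k}\|}{\varrho\|x_{i,k}\|}\Big)(y-x_{i,k})^TG_{i,k}(y-x_{i,k}).
\]
This function is smooth, satisfies \eqref{eq:jets}, and has $A_i\preceq\nabla^2f_i\preceq A_i+\zeta_iI$ everywhere. So Assumptions \ref{as:m} and \ref{as:z} hold. Its third derivatives are $O(1/\|X_i\|)$. Multiplying $(X,r)$ by a large constant therefore makes all Hessians $L$-Lipschitz.

Adding $\phi_{i,0}^Ty$ to each $f_i$ leaves $x_k$ unchanged and replaces $\phi_k$ by $\phi_k-\phi_0$, so the dual variable starts at zero. For $p>4$, add $\frac{m_i}2\|y'\|^2$ in the extra coordinates $y'$.

\emph{Step 4: nearby initial points.} The function $f$ is exactly quadratic, with Hessian $H_k\succeq S$, on a ball around $x_k$ whose radius $r_0>0$ does not depend on $k$. Let $(x_k+a_k,\phi_k+b_k)$ be another admissible DQM trajectory. Whenever $\|a_k\|<r_0$,
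\[
H_ka_{k+1}+cL_u(a_{k+1}-a_k)+b_{k+1}=0,\qquad b_{k+1}=b_k+cL_oa_{k+1}.
\]
The computation in Lemma \ref{le:energy}, with $g_{k+1}=H_ka_{k+1}$ and no error, gives $V_{k+1}+\frac\nu2\|a_{k+1}\|^2\le V_k$. If $\|a_0\|<r_0$ and $V_0<\nu r_0^2/2$, induction yields $\|a_k\|<r_0$ for all $k$. This trajectory also grows like $|z|^k$.
\end{IEEEproof}

Taking $\beta=\frac12$, $t=2$, and $Y$ supported on one node shows that
\begin{equation}\label{eq:single}
\text{DQM can diverge if }\ \zeta_i>2m_i+5cd_i\ \text{ for some }i .
\end{equation}
From now on $\beta=0$, so that $U=cL_u+Z/2$ and $Q=(1+t^2)cL_o-t^2(2cD+Z/2)$.

\begin{lemma}\label{le:tune}
Let $0<t\le1/20$, and let $w\in\R^n$ satisfy $w_i(Qw)_i\le0$ for all $i$. Suppose that $m_i\le\tau cd_i$ and $\zeta_i\le7cd_i$ wherever $w_i\ne0$. If
\begin{equation}\label{eq:profile}
\tfrac t2\|w\|_Z^2>\|w\|_S^2+(1+2.1\tau+12t^2)\,t^2\|w\|_U^2,
\end{equation}
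then DQM can diverge.
\end{lemma}
\begin{IEEEproof}
Take a maximum cut of the graph, so that each node has at least half of its neighbors on the other side. Let $\mathcal K$ be the cone of vectors $u$ that are nonnegative on one side, nonpositive on the other, and zero wherever $w_i=0$. For $u\in\mathcal K$, each cut edge has $(u_i-u_j)^2\ge u_i^2+u_j^2$. Hence $\|u\|^2_{cL_o}\ge\frac12\|u\|^2_{cD}$. Also $\|u\|_U^2\le5.5\|u\|_{cD}^2$. Therefore
\[
u^TQu\ge(\tfrac12-5.5t^2)\|u\|_{cD}^2\ge\|u\|_{cD}^2/2.1\qquad(u\in\mathcal K).
\]
We now use the variational method of matrix scaling \cite{mo}. Let $q_i=-w_i(Qw)_i\ge0$. The function $\frac12u^TQu-\sum_{q_i>0}q_i\log|u_i|$ is proper, lower semicontinuous, and coercive on $\mathcal K$, so it has a minimizer $u$. Multiplying one coordinate by a positive number preserves $\mathcal K$. Differentiating in that number gives $u_i(Qu)_i=q_i$ for every $i$.

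Thus $Y_i=(w_i,u_i)$ satisfies $Y_i^T(QY)_i=0$. In particular $Y^TQY=0$, so the right side of \eqref{eq:pump} equals $Y^T(S+t^2U)Y$. The part of this quantity due to $u$ is at most $(\tau+5.5t^2)\|u\|_{cD}^2$, and
\[
\|u\|^2_{cD}\le2.1\,u^TQu=-2.1\,w^TQw\le2.1\,t^2\|w\|_U^2 .
\]
Hence \eqref{eq:profile} implies \eqref{eq:pump}, and Lemma \ref{le:realize} applies.
\end{IEEEproof}

To prove the theorem, let $\Theta\ge1000$. By \eqref{eq:single} we may assume that $Z\preceq2S+5cD$. Put $E=S+cL_o$ and $\mathcal W=\{i:m_i\le cd_i\}$. Then $\zeta_i\le7cd_i$ on $\mathcal W$, and $\zeta_i\le7m_i$ off $\mathcal W$.

\emph{Step 1: restriction to $\mathcal W$.} Let $(t_0,v^0)$ attain the maximum in \eqref{eq:index}. If $t_0\ge\frac12$, then $B(t_0)\succeq2S+cD/2\succeq Z/10$, which would give $\Theta\le40$. So $t_0<\frac12$, and
\[
\|v^0\|^2_{B(t_0)}\ge\tfrac34\|v^0\|_E^2+2t_0^2\|v^0\|_{cD}^2\ge2t_0\sqrt{3/2}\,\|v^0\|_E\|v^0\|_{cD}.
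\]
Since $B(t_0)\succeq2S$, the nodes outside $\mathcal W$ contribute at most $7t_0\le3.5$ to $\Theta$. Setting $v^0$ to zero outside $\mathcal W$ does not increase $\|v^0\|_{cD}$, and it at most doubles $\|v^0\|_E^2$. Indeed, on an edge from $j\in\mathcal W$ to $i\notin\mathcal W$ we have $(v^0_j)^2\le2(v^0_i-v^0_j)^2+2(v^0_i)^2$, and $cd_i<m_i$. It follows that
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{v\ne0,\ \operatorname{supp}v\subseteq\mathcal W}\ \frac{\|v\|_Z^2}{\|v\|_E\|v\|_{cD}}\ \ge\ \frac{\sqrt3}2(\Theta-3.5)>860 .
\end{equation}
Let $v$ attain $\Lambda$. Taking absolute values and scaling, we may assume that $v\ge0$ and $\|v\|_{cD}=1$. Put $\omega=\|v\|_E$ and $t=6\omega$. Since $\Lambda\omega=\|v\|_Z^2\le7$, we have $0<t<1/20$.

\emph{Step 2: removing the peaks of $v$.} Let $w$ minimize $\|w\|_E^2-64\omega^2\|w\|_{cD}^2$ over the box $0\le w\le v$. Any positive coordinate of $w$ can be decreased within the box, so
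\[
w_i(cL_ow)_i\le w_i(Ew)_i\le64\omega^2cd_iw_i^2=\tfrac{16}9t^2cd_iw_i^2 .
\]
As $\frac{16}9(1+t^2)\le2$, this gives $w_i(Qw)_i\le0$ for all $i$. Comparing $w$ with $v$ gives
\[
\|w\|_E^2+64\omega^2\big(1-\|w\|_{cD}^2\big)\le\omega^2 .
\]
Because $0\le w\le v$, we have $\|v-w\|_{cD}^2\le1-\|w\|_{cD}^2$. Hence $\|w\|_E\le\omega$, $\|v-w\|_E\le2\omega$, and $\|v-w\|_{cD}\le\frac18$. By \eqref{eq:Lambda}, $\|v-w\|_Z^2\le\Lambda\omega/4$. The triangle inequality then gives $\|w\|_Z^2\ge\Lambda\omega/4$.

\emph{Step 3: conclusion.} Apply Lemma \ref{le:tune} with $\tau=1$. The left side of \eqref{eq:profile} is at least $\frac34\Lambda\omega^2>645\omega^2$. Since $\|w\|_U^2\le5.5$, the right side is at most $(1+3.13\cdot36\cdot5.5)\,\omega^2<621\omega^2$.\hfill\IEEEQED

\section{Proofs of the Corollaries}\label{app:cor}

\begin{IEEEproof}[Proof of Corollary \ref{co:unif}]
For $0<t\le1$ we have $B(t)\succeq(2m+2t^2cd_{\min})I\succeq4t\sqrt{mcd_{\min}}\,I\succ2t\zeta I$. For $1\le t\le2$ we have $B(t)\succeq2(m+cd_{\min})I\succ4\zeta I$. So $\Theta<1$.

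For the converse, \eqref{eq:single} lets us assume that $\zeta\le2m+5cd$. Then $\tau:=m/(cd)\to0$ uniformly as $\zeta/m\to\infty$, and eventually $\zeta\le7cd$. Apply Lemma \ref{le:tune} with $w$ the all-ones vector and $t^2=\tau/2$. Here $Qw=-t^2(2cd+\zeta/2)w$, and \eqref{eq:profile} reads
\[
t\zeta/2>m+(1+o(1))(m+t^2\zeta/2).
\]
This is the inequality $t\zeta>(4+o(1))m$, that is, $\zeta^2>(32+o(1))mcd$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{co:cut}]
We use the level set argument behind Cheeger's inequality \cite{chung}. Let $\mu$ be a median of the numbers $v_i^2$, so that $\mu\le2\|v\|^2/n$. For $u\ge\mu$ the set $\mathcal A_u=\{i:v_i^2>u\}$ has at most $n/2$ nodes. Hence
\begin{equation}\label{eq:coarea}
\|v\|_Z^2-n\bar\zeta\mu\le\int_\mu^\infty\sum_{i\in\mathcal A_u}\zeta_i\,du\le h\sum_{i\sim j}|v_i^2-v_j^2|\le h\|v\|_{L_o}\|v\|_{L_u}.
\end{equation}
For $t\le2$ we have the two bounds
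\[
\|v\|^2_{B(t)}\ge2tc\|v\|_{L_o}\|v\|_{L_u},\qquad
\|v\|^2_{B(t)}\ge2\|v\|_S^2+\tfrac{t^2}2\|v\|_{cD}^2\ge2t\|v\|_S\|v\|_{cD}.
\]
Together with \eqref{eq:coarea} they give \eqref{eq:cheeger}.

For \eqref{eq:sum}, take $\mu=\min_iv_i^2$ instead. Every nonempty $\mathcal A_u$ with $u\ge\mu$ has a boundary edge, so \eqref{eq:coarea} holds with $\sum_i\zeta_i$ in place of $h$. Finish with $\|v\|_S\|v\|_{cD}\ge n\mu(c\bar m\bar d)^{1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{co:torus}]
Every set $\mathcal A$ of at most half the nodes of the grid $\{1,\dots,N\}^r$, and hence of the torus, has $|\partial\mathcal A|\ge|\mathcal A|^{1-1/r}$ if it is nonempty \cite{bl}. Since $\min\{|\mathcal A|,\ell^r\}\le\ell|\mathcal A|^{1-1/r}$, we get $h\le\ell\zeta$. Also $\bar\zeta=(\ell/N)^r\zeta$. Convergence for $c\ge bc^*$ with $b$ large follows from \eqref{eq:cheeger} and Corollary \ref{co:unif}.

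For divergence, $\Theta$ is nonincreasing in $c$, so it suffices to show that $\Theta\ge1000$ at $c=ac^*$. Taking $b\ge\max\{1,1/a\}$ ensures that $c\ge m$. Below, $\gtrsim$ hides constants that depend only on $r$.

The constant vector with $t=\sqrt{m/c}$ gives $\Theta\gtrsim\bar\zeta/\sqrt{mc}$. Next let $v_i=\max\{0,1-\operatorname{dist}(i,\text{cube})/\ell\}$. Then $\|v\|_Z^2=\zeta\ell^r$, $\|v\|^2\lesssim\ell^r$, and $\|v\|_{L_o}^2\lesssim\ell^{r-2}$. With $t=\max\{1/\ell,\sqrt{m/c}\}$ this gives $\Theta\gtrsim\min\{\ell\zeta/c,\ \zeta/\sqrt{mc}\}$. Finally,
\[
c^*\le2\max\big\{\bar\zeta^2/m,\ \min\{\ell\zeta,\zeta^2/m\}\big\}.
\]
Thus $\Theta\gtrsim a^{-1/2}$ for $a\le1$, and Theorem \ref{th:div} applies when $a$ is small.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{schizas} I. D. Schizas, A. Ribeiro, and G. B. Giannakis, ``Consensus in ad hoc WSNs with noisy links, Part I,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
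\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol. 3, 2011.
\bibitem{shi} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{dlm} Q. Ling, W. Shi, G. Wu, and A. Ribeiro, ``DLM: Decentralized linearized alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015.
\bibitem{dqm} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``Decentralized quadratically approximated alternating direction method of multipliers,'' arXiv:1510.07356, 2015.
\bibitem{dqmj} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``DQM: Decentralized quadratically approximated alternating direction method of multipliers,'' arXiv:1508.02073, 2015.
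\bibitem{esom} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``A decentralized second-order method with exact linear convergence rate for consensus optimization,'' arXiv:1602.00596, 2016.
\bibitem{sopro} X. Wu, Z. Qu, and J. Lu, ``A second-order proximal algorithm for consensus optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{nt} J. Zhang, Q. Ling, and A. M.-C. So, ``A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization,'' arXiv:2008.10157, 2020.
\bibitem{druid} Y. Li, P. G. Voulgaris, D. M. Stipanovi\'c, and N. M. Freris, ``Communication efficient curvature aided primal-dual algorithms for decentralized optimization,'' arXiv:2204.06380, 2022.
\bibitem{rock} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, 1976.
\bibitem{ss} M. V. Solodov and B. F. Svaiter, ``A hybrid projection-proximal point algorithm,'' \emph{J. Convex Anal.}, vol. 6, 1999.
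\bibitem{dripalm} J. Zhu, H. Wang, L. Liang, and L. Yang, ``D-ripALM: A tuning-friendly decentralized relative-type inexact proximal augmented Lagrangian method,'' arXiv:2602.06398, 2026.
\bibitem{zf} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{blr} R. Boczar, L. Lessard, and B. Recht, ``Exponential convergence bounds using integral quadratic constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{nishihara} R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, ``A general analysis of the convergence of ADMM,'' in \emph{Proc. Int. Conf. Machine Learning}, 2015.
\bibitem{bauschke} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, ``The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle,'' \emph{J. Approx. Theory}, vol. 185, 2014.
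\bibitem{gtd} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge Univ. Press, 2013.
\bibitem{yk} S. Yamamoto and H. Kimura, ``On structured singular values of reciprocal matrices,'' in \emph{Proc. American Control Conf.}, 1995.
\bibitem{mo} A. W. Marshall and I. Olkin, ``Scaling of matrices to achieve specified row and column sums,'' \emph{Numer. Math.}, vol. 12, 1968.
\bibitem{chung} F. R. K. Chung, \emph{Spectral Graph Theory}. Amer. Math. Soc., 1997.
\bibitem{bl} B. Bollob\'as and I. Leader, ``Edge-isoperimetric inequalities in the grid,'' \emph{Combinatorica}, vol. 11, 1991.
\end{thebibliography}

\end{document}
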